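# The Price of Stochasticity Can Be Negative: Stochastic Gradient Flow Beyond Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares, mini-batch noise can only add to the risk of gradient flow, and stochastic gradient flow never has smaller Bayes risk than optimally tuned ridge regression. We study how far this extends to other even convex losses. We use estimation risk under a spherical Gaussian prior, and compare with the $\ell_2$-penalized estimator for the same loss. If the second derivative of the loss varies by a factor $\kappa$ and the errors are Gaussian, stochastic gradient flow can win by at most $(1+\kappa)^2/(4\kappa)$. This constant is exact whenever the second derivative is monotone on $[0,\infty)$, for every batch size and every small step size. For the Huber loss with Gaussian errors, the gain is unbounded. With general mean-zero errors, it is unbounded for every non-quadratic smooth, strongly convex loss. The same constructions beat optimally stopped gradient descent, and all results also hold for SGD sampling with replacement. The examples use specially built, ill-conditioned designs and large noise levels.

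## 1 Introduction

Stochastic gradient descent (SGD) is cheaper per iteration than gradient descent. Whether its noise also has statistical value is less clear. For least squares, Ali et al. (2020) showed that *stochastic gradient flow*, a diffusion modeling constant step size SGD, satisfies

$$\mathrm{Risk}(\hat\beta^{\rm sgf}_t)=\mathrm{Risk}(\hat\beta^{\rm gf}_t)+V(t)\le 1.6862\cdot \mathrm{Risk}(\hat\beta^{\rm ridge}_{1/t})+V(t). \tag{1}$$

Here $\hat\beta^{\rm gf}_t$ is gradient flow, and $V(t)=\mathbb E\operatorname{tr}\mathrm{Cov}(\hat\beta_t^{\rm sgf}\mid y)\ge 0$ is the variance due to mini-batching. Stochasticity therefore always has a price. The talk accompanying their paper records a lower bound as well,

$$\inf_\lambda \mathrm{Risk}(\hat\beta^{\rm ridge}_\lambda)\le \inf_t \mathrm{Risk}(\hat\beta^{\rm sgf}_t). \tag{2}$$

We read (2) in terms of Bayes risk under a spherical prior. It then holds for any mean-zero error law with finite variance, because $\mathbb E[\hat\beta_t^{\rm sgf}\mid y]$ is linear in $y$ and ridge is the best linear estimator (cf. Ali et al., 2019).

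Ali et al. (2020) proposed extending their results to general convex losses. One might expect (1) and (2) to survive up to corrections that vanish with the step size. We show that, uniformly over designs, they do not, and we find the constant that (2) requires.

**Summary of Contributions.** The following hold for every batch size and every step size below the usual stability bound. Losses are even, and "regular" means $C^2$, smooth and strongly convex.

- For a regular loss with curvature ratio $\kappa$ and Gaussian errors, (2) holds with an extra factor $K=(1+\kappa)^2/(4\kappa)$. For each such loss with monotone curvature, no smaller factor works (Theorem 1).
- Among regular losses, (2) characterizes least squares. Every other one violates (2) with Gaussian errors, and violates it by an arbitrarily large factor with i.i.d. mean-zero errors (Theorem 2).
- The Huber loss violates (2) by an arbitrarily large factor even with Gaussian errors, once their variance is large (Theorem 3).
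- For regular losses with monotone curvature, the constant in (1) must be at least $K$, however small the step size (Theorem 4).

**Outline.** Section 2 fixes notation. Section 3 constructs a design on which mini-batch noise smooths the loss. Section 4 gives the risk bounds, and Section 5 discusses their limits. Longer proofs are in the supplement.

**Related Work.** *Least Squares.* Besides Ali et al. (2020), Zou et al. (2022) and Paquette et al. (2022) found that multi-pass SGD has the risk of its full-batch counterpart plus a nonnegative term. One-pass SGD can beat ridge or gradient descent in random design (Zou et al., 2021; Wu et al., 2025), but its mean given the data is not gradient descent.

*Separations for Convex Problems.* Amir et al. (2021) and Kale et al. (2021) separated SGD from gradient descent, and the latter also from regularized empirical risk minimization. They use purpose-built nonsmooth objectives, and SGD that takes one pass or a fixed order. We prescribe the loss, use a well-specified linear model, and sample with replacement, so the gain is due to resampling noise alone. We know of no earlier exact constant for such a gain.

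*Smoothing by Noise.* Kleinberg et al. (2018) viewed SGD as optimizing a convolved loss, and Dieuleveut et al. (2020) analyzed its stationary bias. That fast fluctuations steer slow coordinates is the averaging principle (Khasminskii, 1968); Blanc et al. (2020) found such an effect for SGD with label noise. Externally injected noise is known to linearize a nonlinearity (Zames and Shneydor, 1976) and can improve M-estimators (Pan et al., 2018). Our design combines these ideas with incidental parameters in the manner of Neyman and Scott (1948). The constant $K$ is Kantorovich's, familiar from misweighted least squares (Tukey, 1948; Marshall and Olkin, 1990).

## 2 Preliminaries

### 2.1 Losses and Estimators

Let $\rho$ be even and convex with $\rho(0)=0$, and write $\psi=\rho'$, applied entrywise to vectors. We call $\rho$ *regular* if it is $C^2$ with $\mu=\inf\rho''>0$ and $L=\sup\rho''<\infty$. We then set

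$$\kappa=L/\mu,\qquad K=\frac{(1+\kappa)^2}{4\kappa}.$$

A regular loss has *monotone curvature* if $\rho''$ is monotone on $[0,\infty)$. An example is $r^2/2+(\kappa-1)\log\cosh r$. The Huber loss has $\psi(r)=\max(-1,\min(r,1))$, $L=1$ and $\mu=0$.

The design $X\in\mathbb R^{n\times p}$ has rows with $\|x_i\|^2\le2$. Define

$$F(\beta)=\frac1n\sum_i\rho(y_i-x_i^\top\beta),\qquad G_i(\beta)=x_i\psi(y_i-x_i^\top\beta),\qquad \bar G=\frac1n\sum_i G_i=-\nabla F .$$

Ridge minimizes $F(\beta)+\lambda\|\beta\|^2/2$, and $\hat\beta$ denotes a minimizer of $F$.

Throughout, **fix any batch size $m\ge1$ and any step size $0<\eta\le1/(2L)$**. An SGD step adds $(\eta/m)\sum_{i\in\mathcal I}G_i$, where $\mathcal I$ consists of $m$ uniform draws with replacement. Its $k$th iterate is assigned time $t=k\eta$. Stochastic gradient flow has drift $\bar G$ and diffusion matrix $(\eta/m)\mathrm{Cov}_i(G_i)$. We realize it with Lipschitz coefficients as

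$$d\beta_t=\bar G\,dt+\sqrt{\eta/(mn)}\,\sum_i(G_i-\bar G)\,dB_i(t).$$

All iterative methods start at zero. From now on $\beta_t$ denotes either SGD or stochastic gradient flow, and each statement holds for both.

### 2.2 Measures of Risk and Notation

We assume $y=X\beta_*+\varepsilon$. The errors $\varepsilon_i$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $\beta_*\sim N(0,\tau^2I)$ is independent of them. An *instance* consists of $X$, $\tau$ and the error law. It is *Gaussian* if the errors are. We write $\mathrm{Risk}(\tilde\beta)=\mathbb E\|\tilde\beta-\beta_*\|^2$, averaging over all randomness.

Let $R^{\rm det}$ be the infimum of the risk over three deterministic families:

- ridge, with any $\lambda>0$;
- gradient flow, stopped at any time;
- gradient descent, with any constant step size at most $1/(2L)$ and any number of steps.

As in (2), tuning parameters are nonrandom but may depend on the instance.

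### 2.3 Basic Properties

Let $\mathcal D$ denote $d/dt$ for flows and the forward difference quotient for iterations. Say that $Z_t$ is *driven by* vectors $H_i$ if it evolves like $\beta_t$ with $H_i$ in place of $G_i$. Expanding the square, or applying Itô's rule, gives

$$\mathcal D\,\mathbb E\|Z_t\|^2\le \mathbb E\,\frac1n\sum_i\big(2Z_t^\top H_i+\eta\|H_i\|^2\big). \tag{3}$$

If $D=\psi(r)-\psi(r')$ and $r-r'=c-v$, then $D=d(c-v)$ for some $d\in[\mu,L]$. Hence

$$2vD+D^2/L\le d(c^2-v^2)\le Lc^2-\mu v^2. \tag{4}$$

Given $\varepsilon$, the error $e_t=\beta_t-\beta_*$ is a Markov process whose dynamics do not involve $\beta_*$.

**Lemma 1.** *Let $\rho$ be regular and $X$ have full column rank. Given $\varepsilon$, the process $e_t$ has a unique stationary law with finite second moment. A stationary copy $e^{\rm st}_t$ can be coupled so that $\mathbb E\|e_t-e^{\rm st}_t\|^2\to0$. Moreover,*

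$$\mathbb E\|Xe^{\rm st}\|^2\le\kappa n\sigma^2,\qquad \|X(\hat\beta-\beta_*)\|^2\le\kappa\|\varepsilon\|^2.$$

*Proof.* Note that $\eta\|x_i\|^2\le1/L$. Apply (3) and (4), with $c=0$, to the difference of two copies sharing their randomness. This gives exponential contraction in the Wasserstein distance $W_2$, at a rate independent of $\varepsilon$. Next take $r'=0$, $c=\varepsilon_i$ and $v=x_i^\top e$. The left side of (3) vanishes at stationarity, so $\mu\,\mathbb E[\|Xe^{\rm st}\|^2\mid\varepsilon]\le L\|\varepsilon\|^2$. For $\hat\beta$, sum (4) over $i$ and use $\nabla F(\hat\beta)=0$. ∎

## 3 A Design That Smooths the Loss

### 3.1 The Construction

A *base problem* consists of an error law, even group sizes $N_1,\dots,N_J$, positive weights with $\sum_j\omega_j^2=1$, and a set $\mathcal H\subseteq\{1,\dots,J\}$. Split $n_0=\sum_jN_j$ rows into groups of these sizes, and define:

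- $U$, an orthonormal basis for the vectors in $\mathbb R^{n_0}$ that sum to zero on each group;
- $z$, the unit vector equal to $\omega_j/\sqrt{N_j}$ on group $j$;
- $a$, a vector with equally many entries $+1$ and $-1$ on each group in $\mathcal H$, and zeros elsewhere.

For even $M\ge 3n_0$ and $0<\delta\le\alpha\le1$, let $a'\in\{\pm1\}^M$ sum to zero, and set

$$A=[\,\alpha U\ \ \delta z\,],\qquad X=\begin{bmatrix}A&a\\0&a'\end{bmatrix},\qquad \tau=T\sigma/\delta,$$

where $T>0$. This design has full column rank, $n=n_0+M$ and $\|x_i\|^2\le2$.

The coefficient of $\delta z$ is the *target*. It dominates the risk as $\delta\to0$. Let $\theta$ be $\delta/\sigma$ times this coefficient, so that $\theta_*\sim N(0,T^2)$, and put $w=\theta-\theta_*$. Write the error as $e=(b,u)$, where $u$ is the last coordinate.

The columns of $U$ make the deterministic methods equalize the residuals within each group. Under mini-batching, $u$ keeps fluctuating, and it shakes the residuals of the groups in $\mathcal H$ faster than the other coefficients can respond.

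Let $s_j=\sigma/\sqrt{N_j}$, and write the mean of $\varepsilon$ over group $j$ as $s_jg_j$. The $g_j$ are independent, with mean zero and variance one. At any $\beta$, the mean residual on group $j$ is $s_j(g_j-\omega_jw)$. Let $r(w)\in\mathbb R^{n_0}$ take these values groupwise. Then $z^\top\psi(r(w))=-\sigma h(w)$, where

$$h(w)=\sum_j\frac{\omega_j}{s_j}\,\psi\big(s_j(\omega_jw-g_j)\big). \tag{5}$$

For regular $\rho$, the slopes of $h$ lie in $[\mu,L]$. We denote its root by $\hat w$.

### 3.2 The Deterministic Methods

Consider three kinds of scalar estimators $\vartheta$:

- the root of $h(\vartheta-\theta_*)+\ell\vartheta$, for $\ell>0$;
- the flow $\dot\vartheta=-h(\vartheta-\theta_*)$ started at zero;
- its Euler scheme, with step at most $1/L$.

Let $R_T(h)$ be the infimum of $\mathbb E(\vartheta-\theta_*)^2$ over all of them, with nonrandom tuning.

**Lemma 2.** *Let $\rho$ be regular. Fix a base problem, $T$, $M$ and $\alpha$. As $\delta\to0$,*

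$$\liminf\,(\delta/\sigma)^2R^{\rm det}\ge R_T(h),\qquad (\delta/\sigma)^2\mathrm{Risk}(\hat\beta)\to\mathbb E\hat w^2 .$$

The next lemma shows that tuning cannot repair a poor score $h$.

**Lemma 3.** *Let $\rho$ be regular.*

*(a) $\liminf_{T\to\infty}R_T(h)\ge\mathbb E\hat w^2/2$.*

*(b) Suppose that, along a sequence of base problems, $h_k(w)-c(w-S_k)\to0$ in probability for each $w$. Here $c\in[\mu,L]$, and $S_k$ is a function of the errors converging in law to $N(0,v)$. Then $\liminf_kR_T(h_k)\ge T^2v/(T^2+v)$.*

*Proof.* (a) Every scalar estimator lies between $0$ and $\theta_*+\hat w$. Its error is thus at least $|\hat w|$ when $\theta_*\hat w<0$ and $|\theta_*|\ge|\hat w|$. Given $\hat w\neq0$, this event has probability tending to $1/2$.

(b) Replacing $h_k$ by $c(w-S_k)$ turns each estimator into $\gamma(\theta_*+S_k)$ for a nonrandom $\gamma\in[0,1]$. Since $h_k$ has slopes in $[\mu,L]$, this changes the estimator by at most

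$$\mu^{-1}\sup\big\{|h_k(w)-c(w-S_k)|:\ |w|\le|\theta_*|+|S_k|\big\}.$$

The functions are equi-Lipschitz, so this tends to zero in probability. Take near-optimal tunings and a subsequence with $\gamma_k\to\gamma$. Fatou's lemma gives the lower bound $(1-\gamma)^2T^2+\gamma^2v\ge T^2v/(T^2+v)$. ∎

### 3.3 The Stochastic Methods

Let $P$ be the law of $\varepsilon_1$ times an independent random sign. The *location process* is one-dimensional SGD, or stochastic gradient flow, with the same $\eta$ and $m$, driven by $\psi(\zeta-u)$ for fresh draws $\zeta\sim P$.

For regular $\rho$, the proof of Lemma 1 shows that this process has a unique stationary law $\pi$ with finite second moment. This law is symmetric, and its second moment is at most $\kappa\sigma^2$. Put

$$\bar\psi(r)=\int\psi(r-u)\,\pi(du).$$

Define $\bar h$ by (5), with $\bar\psi$ replacing $\psi$ for $j\in\mathcal H$. Its root $\bar w$ satisfies $|\bar w|\le|\bar h(0)|/\mu\le\kappa\|g\|$, as does $\hat w$.

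**Lemma 4.** *Let $\rho$ be regular and fix a base problem. As $M\to\infty$, $\alpha\to0$ and $\delta/\alpha\to0$,*

$$\mathbb E\big\|(\delta/\sigma)\,e^{\rm st}-\bar w\,\mathbf e\big\|^2\to0,$$

*where $\mathbf e$ is the coordinate vector of the target.*

Let $M\to\infty$ and $\alpha\to0$, taking $\delta$ small enough at each stage. Lemmas 1, 2 and 4 then give instances along which

$$\liminf\ \frac{R^{\rm det}}{\lim_{t\to\infty}\mathrm{Risk}(\beta_t)}\ \ge\ \frac{R_T(h)}{\mathbb E\bar w^2}. \tag{6}$$

At high noise levels the smoothed score becomes linear, so the stochastic methods behave like least squares.

**Lemma 5.** *Let $\rho$ be regular. Consider a sequence of error laws, each the convolution of $N(0,\varsigma^2)$ with another law, where $\varsigma\to\infty$.*

*(a) Along a subsequence, $\bar\psi(r)\to cr$ for all $r$, for some $c\in[\mu,L]$.*

*(b) If $\rho''(r)\to d_\infty$ as $r\to\infty$, then $\bar\psi'\to d_\infty$ uniformly.*

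## 4 Statistical Risk Bounds

### 4.1 The Exact Constant

**Theorem 1.** *Let $\rho$ be regular.*

*(a) On every Gaussian instance, $\inf_\lambda\mathrm{Risk}(\hat\beta_\lambda^{\rm ridge})\le K\cdot\inf_t\mathrm{Risk}(\beta_t)$.*

*(b) If $\rho$ has monotone curvature, then for every $\xi>0$ there is a Gaussian instance with*

$$R^{\rm det}\ge(K-\xi)\cdot\lim_{t\to\infty}\mathrm{Risk}(\beta_t).$$

*Proof.* (a) This part combines the Gaussian Poincaré and matrix Kantorovich inequalities. Take $n\lambda=\mu\sigma^2/\tau^2$, and define

$$\tilde X=\begin{bmatrix}X\\(\sigma/\tau)I\end{bmatrix},\qquad \tilde\varepsilon=\begin{bmatrix}\varepsilon\\-(\sigma/\tau)\beta_*\end{bmatrix}\sim N(0,\sigma^2I).$$

The ridge error $e$ solves $\tilde X^\top\Psi(\tilde\varepsilon-\tilde Xe)=0$. Here $\Psi$ applies $\psi$ to the first $n$ entries and multiplies the others by $\mu$.

Thus $e$ is an odd $C^1$ function of $\tilde\varepsilon$, and has mean zero. Its Jacobian is $H^{-1}\tilde X^\top D$, where $D$ is diagonal with entries in $[\mu,L]$ and $H=\tilde X^\top D\tilde X$.

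Let $\Gamma=\tilde X^\top\tilde X$ and $E=H^{-1}-\frac{L+\mu}{2L\mu}\Gamma^{-1}$. Since $D^2\preceq(L+\mu)D-L\mu I$,

$$H^{-1}\tilde X^\top D^2\tilde XH^{-1}\preceq(L+\mu)H^{-1}-L\mu H^{-1}\Gamma H^{-1}=K\Gamma^{-1}-L\mu E\Gamma E\preceq K\Gamma^{-1}.$$

Apply the Poincaré inequality $\mathrm{Var}f(\tilde\varepsilon)\le\sigma^2\mathbb E\|\nabla f\|^2$ to each coordinate of $e$. This gives $\mathbb E\|e\|^2\le K\sigma^2\operatorname{tr}\Gamma^{-1}$. Finally, $\sigma^2\operatorname{tr}\Gamma^{-1}$ is the risk of the posterior mean, which no estimator improves on.

(b) Put $d_0=\rho''(0)$ and $d_\infty=\lim_{r\to\infty}\rho''(r)$, so that $\{d_0,d_\infty\}=\{\mu,L\}$. Use two groups, $\mathcal H=\{1,2\}$, and

$$\sigma=k,\quad N_1=2k^4,\quad N_2=2,\quad \omega_1^2=\frac{d_\infty}{d_0+d_\infty},\quad \omega_2^2=\frac{d_0}{d_0+d_\infty}.$$

As $k\to\infty$ we have $s_1\to0$ and $s_2\to\infty$. Therefore

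$$h(w)\to d_0\omega_1(\omega_1w-g_1)+d_\infty\omega_2(\omega_2w-g_2)=c(w-S). \tag{7}$$

Here $c=2d_0d_\infty/(d_0+d_\infty)$, and $S$ is centered normal with variance $d_0d_\infty/c^2=K$. Lemma 3(b) gives $\liminf_k R_T(h)\ge T^2K/(T^2+K)$.

By Lemma 5(b), $\bar h(w)\to d_\infty(w-\omega^\top g)$, so $\mathbb E\bar w^2\to1$ by dominated convergence. Choose $T$ large, then $k$ large, and apply (6). ∎

**Remark 1.** The proof of (a) bounds ridge by $K$ times the optimal Bayes risk. On the instances in (b), a late iterate of SGD is therefore nearly Bayes optimal among all estimators. It needs no averaging, penalty or early stopping, although it is run on the wrong loss.

### 4.2 A Characterization of Least Squares

**Theorem 2.** *Let $\rho$ be regular and not quadratic.*

*(a) There is a Gaussian instance with $R^{\rm det}>\lim_t\mathrm{Risk}(\beta_t)$.*

*(b) For every $\Lambda$, there is an instance whose errors have all moments finite and for which $R^{\rm det}\ge\Lambda\cdot\lim_t\mathrm{Risk}(\beta_t)$.*

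*Proof.* Use $J$ groups of size $N$, all in $\mathcal H$, with $\omega_j=J^{-1/2}$. Let $Z$ be standard normal.

(a) Take $\sigma^2=N$. Then $h(w)=J^{-1/2}\sum_j\psi(w/\sqrt J-g_j)$, whose law does not depend on $N$. As $J\to\infty$, we have $h(w)-h(0)\to cw$ in probability, with $c=\mathbb E\psi'(Z)=\mathbb EZ\psi(Z)$. By the central limit theorem, Lemma 3(b) applies with $S=-h(0)/c$ and

$$v=\frac{\mathbb E\psi(Z)^2}{(\mathbb EZ\psi(Z))^2}.$$

Since $\psi$ is not linear, Cauchy–Schwarz gives $v>1$. Fix $T$ and $J$ with $R_T(h)>1$. As $N\to\infty$, Lemma 5(a) gives $\mathbb E\bar w^2\to\mathbb E(\omega^\top g)^2=1$ along a subsequence. Now apply (6).

(b) Let $\Pi_\nu$ be Poisson with mean $\nu$. The derivative of $\mathbb E\psi(\gamma(\Pi_\nu-\nu))$ at $\nu=0$ is $\psi(\gamma)-\gamma\psi'(0)$, which is nonzero for some $\gamma$. By continuity, there are $\nu,\varsigma_0>0$ such that $Y=\varsigma_0Z+\gamma(\Pi_\nu-\nu)$, with independent summands, has $\mathbb E\psi(Y)\ne0$. Take the errors to be i.i.d. copies of

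$$\varsigma_0\sqrt N\,Z+\gamma N\,(\Pi_{\nu/N}-\nu/N).$$

Each group mean then has the law of $Y$, for every $N$. Hence

$$\mathbb E\hat w^2\ge\frac{(\mathbb Eh(0))^2}{L^2}=\frac{J\,(\mathbb E\psi(Y))^2}{L^2\,\mathrm{Var}\,Y}.$$

By Lemma 3(a), we can fix $J$ and $T$ with $R_T(h)>\Lambda$. As before, $\mathbb E\bar w^2\to1$ along a subsequence of $N$, and (6) finishes the proof. ∎

**Remark 2.** In (b), skewed errors bias the minimizer of $F$. Mini-batch noise removes this bias, although SGD is run on the same objective.

### 4.3 The Huber Loss

Without strong convexity, Gaussian errors suffice for an unbounded gain.

**Theorem 3.** *Let $\rho$ be the Huber loss. For every $\Lambda$, there is a Gaussian instance, with $\sigma$ depending on $\Lambda$, for which*

$$R^{\rm det}\ge\Lambda\cdot\inf_t\mathrm{Risk}(\beta_t).$$

The proof, in the supplement, uses the same design and replaces the contraction estimates by compactness.

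### 4.4 The Excess Risk Bound

Shaking only some of the groups reverses the effect. Recall that $V(t)=\mathbb E\operatorname{tr}\mathrm{Cov}(\beta_t\mid y)$.

**Theorem 4.** *Let $\rho$ be regular with monotone curvature. For every $\xi>0$, there is a Gaussian instance on which, for all large $t$,*

$$\mathrm{Risk}(\beta_t)\ge(K-\xi)\cdot\max\big\{\mathrm{Risk}(\hat\beta^{\rm gf}_t),\,\mathrm{Risk}(\hat\beta^{\rm ridge}_{1/t})\big\}+V(t).$$

*Proof.* Modify the example of Theorem 1(b) by taking $N_1=N_2=2k^4$ and $\mathcal H=\{2\}$. Now $h(w)\to d_0(w-\omega^\top g)$, while $\bar h$ converges to the limit in (7) by Lemma 5(b). Thus $\mathbb E\hat w^2\to1$ and $\mathbb E\bar w^2\to K$.

As $t\to\infty$, both risks in the maximum tend to $\mathrm{Risk}(\hat\beta)$ by dominated convergence. Given $(\beta_*,\varepsilon)$, the law of $\beta_t$ depends only on $y$, so

$$V(t)\le\mathbb E\|e_t-(\sigma/\delta)\bar w\,\mathbf e\|^2.$$

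Fix a large $k$. By Lemmas 1, 2 and 4, we can choose $M,\alpha,\delta$ so that, for large $t$ and in units of $(\sigma/\delta)^2$, the risk of $\beta_t$, the maximum and $V(t)$ are arbitrarily close to $\mathbb E\bar w^2$, $\mathbb E\hat w^2$ and $0$, respectively. ∎

**Remark 3.** Since $K=1.8$ at $\kappa=5$, the inequality in (1) fails for all these losses with $\kappa\ge5$. Averaging independent runs does not help, because it removes only $V(t)$.

## 5 Discussion

Among regular losses, the price of stochasticity is nonnegative on every design only for least squares. Under Gaussian errors and monotone curvature, the largest possible gain over ridge is exactly $K$, whatever the batch size and stable step size.

These are worst-case statements about estimation risk. The designs depend on $\eta$ and $m$, are ill-conditioned, and arise from iterated limits, so we obtain no bound on the sample size they need. The noise level is large relative to the scale on which the loss changes curvature. In particular, Theorem 3 does not cover a Huber threshold set proportionally to $\sigma$. In-sample risk remains open. So does the exact Gaussian constant for a non-quadratic regular loss with non-monotone curvature, which our results place in $(1,K]$.

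## Supplement

### S.1 Proof of Lemma 2

Constants here do not depend on $\delta$, the data or the tuning. Let $r$ be the residual vector at $\beta$ on the first $n_0$ rows. The $U$-block of $\nabla F(\beta)$ is $-(\alpha/n)U^\top\psi(r)$. Hence the entries of $\psi(r)$ within a group differ by at most $2(n/\alpha)\|\nabla F\|$. By monotonicity, $\psi$ of the group's mean residual lies between the smallest and largest of them. Therefore

$$z^\top\psi(r)/\sigma=-h(w)+\Delta,\qquad|\Delta|\le C\|\nabla F(\beta)\|.$$

With $\ell=n\lambda/\delta^2$, it follows that

$$\text{ridge: }\ h(w)+\ell\theta=\Delta,\qquad \text{gradient flow or descent: }\ \mathcal D\theta=\frac{\delta^2}{n}\big(-h(w)+\Delta\big). \tag{8}$$

So far we have used only that $\psi$ is monotone.

For ridge, $\|\nabla F\|=\lambda\|\hat\beta^{\rm ridge}_\lambda\|\le\lambda\|\hat\beta\|$. The scalar estimator with parameter $\ell$ thus satisfies $|\theta-\vartheta|\le|\Delta|/\ell\le C\delta^2\|\hat\beta\|$.

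For gradient flow, let $\vartheta_t$ solve (8) with $\Delta=0$. Then

$$|\theta_t-\vartheta_t|\le C\delta^2\int_0^te^{-\mu\delta^2(t-s)/n}\,\|\nabla F(\hat\beta^{\rm gf}_s)\|\,ds .$$

The function $F$ is convex and $2L$-smooth, so the standard estimates give

$$\|\nabla F(\hat\beta_s^{\rm gf})\|\le2L\|\hat\beta\|,\qquad \int_{t_0}^\infty\|\nabla F\|^2\le2\big(F(\hat\beta^{\rm gf}_{t_0})-F(\hat\beta)\big)\le\frac{\|\hat\beta\|^2}{t_0}.$$

Split the integral at $t_0\asymp\delta^{-2/3}$ and use Cauchy–Schwarz on the second part. This yields $\sup_t|\theta_t-\vartheta_t|\le C\delta^{4/3}\|\hat\beta\|$. The same estimates hold for gradient descent with step at most $1/(2L)$, with sums for integrals.

Lemma 1 gives $\mathbb E\|\hat\beta\|^2=O(\delta^{-2})$. So $\theta-\vartheta\to0$ in $L^2$, uniformly over the tuning. The first claim follows because the risk is at least $(\sigma/\delta)^2\mathbb Ew^2$.

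At $\hat\beta$ we have $\Delta=0$, so $w=\hat w$. Its other error coordinates are bounded in $L^2$ by Lemma 1, which proves the second claim. ∎

### S.2 Proof of Lemma 4

We work at stationarity. Constants do not depend on $M,\alpha,\delta$. Lemma 1 gives $\mathbb Eu^2\le\kappa\sigma^2n/M\le C$.

*Reduction.* Let $\varepsilon^\circ$ be the first $n_0$ errors, and put $\bar r=r(\bar w)$. Let $\psi_{\mathcal H}$ apply $\bar\psi$ on the groups in $\mathcal H$ and $\psi$ on the others. The vector $\psi_{\mathcal H}(\bar r)$ is constant on groups, and $z^\top\psi_{\mathcal H}(\bar r)=-\sigma\bar h(\bar w)=0$. Hence

$$A^\top\psi_{\mathcal H}(\bar r)=0. \tag{9}$$

Define $\bar b$ by $A\bar b=\varepsilon^\circ-\bar r=UU^\top\varepsilon^\circ+\sigma\bar wz$, and put $f=A(b-\bar b)$. The residual on the first $n_0$ rows is then $r=\bar r-au-f$.

We have $w-\bar w=z^\top f/\sigma$. The other coordinates of $\delta e$ are $(\delta/\alpha)U^\top(f+\varepsilon^\circ)$ and $\delta u$. It therefore suffices to show that $\mathbb E\|f\|^2\to0$.

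Applying (3) to $b-\bar b$ gives

$$0\le2\,\mathbb Ef^\top\psi(r)+\eta\alpha^2\,\mathbb E\|\psi(r)\|^2. \tag{10}$$

Since $\psi$ has slopes at least $\mu$, this implies

$$\mu\,\mathbb E\|f\|^2\le\mathbb Ef^\top\psi(\bar r-au)+C\alpha^2(1+\mathbb E\|f\|^2). \tag{11}$$

In particular, $\mathbb E\|f\|^2\le C$ for small $\alpha$.

*The fast coordinate.* The coordinate $u$ is driven by the values $\psi(\zeta_i-u)$, where:

- $\zeta_i=a_i'\varepsilon_i$ on the last $M$ rows;
- $\zeta_i=a_i(\bar r_i-f_i)$ on the other rows with $a_i\ne0$;
- $\zeta_i=u$ on the rows with $a_i=0$.

Let $P_t$ be the empirical law of the $\zeta_i$ at time $t$. Empirical laws of i.i.d. variables with finite variance converge in mean square $W_2$. By convexity of $W_2^2$, the first $n_0$ rows contribute at most $C/n$ to $\mathbb EW_2^2(P_t,P)$. Thus $\mathbb EW_2^2(P_t,P)=o(1)$ as $M\to\infty$, uniformly in $t$.

Start a location process $\tilde u$ from $\pi$, independently of $(\varepsilon,e_0)$, and couple it to $u$ as follows. For SGD, draw each pair $(\zeta,\tilde\zeta)$ from the quantile coupling of $P_t$ and $P$. For the flow, write the martingale part of $u$ as an integral against a scalar Brownian motion, and drive $\tilde u$ by that motion.

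A difference of standard deviations is at most the $L^2$ norm of the difference. So in both cases the computation behind (3), together with (4), gives

$$\mathcal D\,\mathbb E(u_t-\tilde u_t)^2\le L\,\mathbb EW_2^2(P_t,P)-\mu\,\mathbb E(u_t-\tilde u_t)^2. \tag{12}$$

Hence $\mathbb E(u_t-\tilde u_t)^2\le Ce^{-\mu t}+o(1)$. Moreover, $\tilde u_t\sim\pi$ is independent of $(\varepsilon,e_0)$, so (9) gives $\mathbb Ef_0^\top\psi(\bar r-a\tilde u_t)=0$.

*The slow coordinates.* The process $f$ is driven by vectors of norm at most $\alpha^2|\psi(r_i)|$. Therefore $\|f_t-f_0\|_{L^2}\le C\alpha^2t$ for $t\ge1$. Combining these facts,

$$\big|\mathbb Ef_t^\top\psi(\bar r-au_t)\big|\le C\alpha^2t+Ce^{-\mu t/2}+o(1).$$

The left side does not depend on $t$. Take $t\asymp1/\alpha$ and substitute in (11). ∎

### S.3 Proof of Lemma 5

We show that the density of $\pi$ is at most $C/\varsigma$, and that for fixed $r,s$,

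$$\bar\psi(r+s)-\bar\psi(r)-\bar\psi(s)\to0. \tag{13}$$

The density bound gives (b), because $\psi'-d_\infty$ is bounded and vanishes at infinity. By the Arzelà–Ascoli theorem, (13) gives (a), because a continuous additive function is linear.

The left side of (13) equals $\int[\chi(u+r)-\chi(u)]\,\pi(du)$, where $\chi(u)=\psi(u+s)-\psi(u)$ is bounded and Lipschitz.

*Stochastic gradient flow.* Let $\varphi(u)=\mathbb E\psi(\zeta-u)$ and $q(u)=\mathrm{Var}\,\psi(\zeta-u)$. The stationary density satisfies $\eta(q\pi)'=2m\varphi\pi$. We have $|\varphi(u)|\le L|u|$, $q\ge\mu^2\sigma^2$ and $|q'|\le2L^2\sigma$. Hence

$$\int|\pi'|\le\frac{2mL\sqrt\kappa\,\sigma/\eta+2L^2\sigma}{\mu^2\sigma^2}\le\frac C\varsigma,$$

which proves both claims.

*SGD.* Condition on everything in one step except the Gaussian component of one draw. The next iterate is an increasing function of that component, with slope at least $\eta\mu/m$. This gives the density bound.

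For (13), run two chains $u,u'$ for $k$ steps from the same point $u_0\sim\pi$, adding $r$ to every draw used by $u'$. Because of the Gaussian components, the law of $u_k'$ is within total variation distance $\sqrt{km}\,|r|/\varsigma$ of $\pi$. Also, $u'-r$ follows the same recursion as $u$, so

$$|u'_k-r-u_k|\le(1-\eta\mu)^k|r|.$$

Let $\varsigma\to\infty$, and then $k\to\infty$. ∎

### S.4 Proof of Theorem 3

Use two groups with $N_1=\sigma^2$, $N_2=2$ and $\mathcal H=\{1\}$, so that $s_1=1$ and $s_2=\sigma/\sqrt2$. Choose the weights with $\omega_1=2\omega_2/s_2$, and set $T=1/\omega_1$. Then

$$h(w)=\frac{\omega_1}{2}\Big[2\psi(\omega_1w-g_1)+\psi\big(s_2(\omega_2w-g_2)\big)\Big].$$

The value of $\sigma$ is fixed until Step 4.

*Step 1: The deterministic methods.* Fix $M$ and $\alpha$. Let $\delta\to0$ with $\varepsilon$ and $\delta\beta_*$ held fixed, so that $F(0)$ and $\|\hat\beta\|$ are $O(1/\delta)$. Work on the event $\{g_1\le-3,\ \omega_1\theta_*\ge2\}$, whose probability $p_0>0$ is an absolute constant. On this event, $h(w)\ge\omega_1/2$ whenever $w\ge-2/\omega_1$.

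Gradient flow and descent start at $w=-\theta_*\le-2/\omega_1$. Above that level, (8) gives

$$\mathcal Dw\le\frac{\delta^2}{n}\Big(C\|\nabla F\|-\frac{\omega_1}{2}\Big)\le C'\delta^2\|\nabla F\|^2.$$

Now $\int_0^\infty\|\nabla F\|^2\le2F(0)$, and a single discrete step moves $w$ by $O(\delta^2)$. Hence $\sup_tw_t\le-2/\omega_1+O(\delta)$.

If a ridge solution had $w\ge-1/\omega_1$, then $\theta\ge1/\omega_1$. But (8) would give $\theta\le|\Delta|/\ell\le C\delta^2\|\hat\beta\|=O(\delta)$, a contradiction for small $\delta$. Fatou's lemma now yields

$$\liminf_{\delta\to0}\ (\delta/\sigma)^2R^{\rm det}\ge p_0/\omega_1^2. \tag{14}$$

*Step 2: Moments.* If $Z$ is driven by vectors of norm at most $\sqrt2$, with mean $\bar H$, Taylor's formula gives, for even $k$,

$$\mathcal D\,\mathbb E\|Z\|^k\le\mathbb E\Big[k\|Z\|^{k-2}Z^\top\bar H+C_k(1+\|Z\|^{k-2})\frac1n\sum_i\|H_i\|^2\Big]. \tag{15}$$

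We combine this with the elementary bound $v\psi(c-v)\le2|c|+2-|v|$.

First take $Z=e$. Since $X$ has full column rank, (15) and Young's inequality bound the time averages of every moment of $e_t$. The process $(\varepsilon,e_t)$ is Feller. A weak limit point of its time-averaged laws is therefore stationary (Krylov–Bogolyubov), has all moments, and satisfies $\inf_t\mathrm{Risk}(\beta_t)\le\mathbb E\|e\|^2$. We work under this law, where the left side of (15) vanishes.

For $Z=u$, the condition $M\ge3n_0$ gives $u\bar H\le2\|\varepsilon\|_1/n+2-|u|/2$. For $Z=b$, we have $\sum_i\|H_i\|^2\le n_0$ and

$$n\,b^\top\bar H\le Q-\|Ab\|,\qquad Q=2\|\varepsilon^\circ-au\|_1+2n_0.$$

Use $k=4$ for $u$, and $k=2,4$ for $b$. With $\|Ab\|\ge\delta\|b\|$ and Hölder's inequality, we obtain

$$\mathbb E|u|^3+\mathbb E\|Ab\|+\mathbb E\|\delta b\|^3\le C, \tag{16}$$

uniformly in $M,\alpha,\delta$.

*Step 3: Averaging.* Let $M\to\infty$, $\alpha\to0$ and $\delta/\alpha\to0$. By (14), we can take $\delta$ so small at each stage that $(\delta/\sigma)^2R^{\rm det}\ge p_0/(2\omega_1^2)$. By (16), $(\varepsilon^\circ,Ab,u)$ converges in law along a subsequence.

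The location process has at most one stationary law with finite second moment. To see this, couple two stationary copies synchronously. The first inequality in (4) gives

$$\mathcal D\,\mathbb E(u-u')^2\le\mathbb E\big[(u-u')(\varphi(u)-\varphi(u'))\big],$$

where $\varphi(u)=\mathbb E\psi(\zeta-u)$ is continuous and strictly decreasing. So $u_t-u_t'\to0$ in probability along a sequence of times, and the two laws agree.

Over a fixed time interval, $Ab$ moves by $O(\alpha^2)$ in $L^2$. Also, $u$ stays within $o(1)$ in $L^2$ of a location process started at $u_0$. This follows from (12) with $\mu=0$, now taking $\zeta_i=u+a_i\psi(r_i)$ on the first $n_0$ rows.

Apply stationarity to a bounded Lipschitz function of $(\varepsilon^\circ,Ab)$ times one of $u$, and pass to the limit. This shows that the limiting conditional law of $u$ given $(\varepsilon^\circ,Ab)$ is stationary for the location process. It has finite second moment by (16). By uniqueness it is a fixed symmetric law $\pi$, so $u$ is independent of $(\varepsilon^\circ,Ab)$ in the limit.

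Define $\bar h$ from this $\pi$. Its roots lie between $g_1/\omega_1$ and $g_2/\omega_2$. Let $\bar w$ be the smallest root, and define $\bar r,\bar b,f$ as in Section S.2. Then (9) and (10) still hold.

The variable $f^\top\psi(r)$ is at most $Q+\|A\bar b\|_1$, which is bounded in $L^3$. So (9), (10) and Fatou's lemma give, in the limit,

$$\mathbb E\,f^\top\big[\psi_{\mathcal H}(\bar r-f)-\psi_{\mathcal H}(\bar r)\big]\ge0 .$$

Each summand of the inner product is nonpositive, so $\psi_{\mathcal H}(\bar r-f)=\psi_{\mathcal H}(\bar r)$ almost surely. Level sets of monotone functions are intervals. The equality therefore persists when $\bar r-f$ is replaced by its group means $r(w)$, which gives $\bar h(w)=0$.

By (16), $(\delta/\sigma)^2\|e\|^2$ is uniformly integrable and differs from $w^2$ by $o(1)$ in probability. Along our subsequence,

$$\limsup\ (\delta/\sigma)^2\inf_t\mathrm{Risk}(\beta_t)\le\mathbb E\max\{w^2:\bar h(w)=0\}. \tag{17}$$

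*Step 4: Large noise.* As $\sigma\to\infty$, the law of $\psi(\zeta-u)$ tends to that of a random sign, locally uniformly in $u$. The location dynamics thus converge to a nondegenerate symmetric random walk, or to a Brownian motion.

Any vague limit of $\pi$ is a finite subinvariant, hence invariant, measure for this limit, and so is zero. Thus $\pi([-R,R])\to0$ for each $R$. By symmetry, $\bar\psi(r)\to0$ for each $r$.

For every $\xi>0$, it follows that $(2/\omega_1)\bar h(\pm\xi/\omega_1)\to\pm1$. So $\omega_1w\to0$ uniformly over the roots of $\bar h$. The roots also satisfy $|\omega_1w|\le|g_1|+|g_2|$ for large $\sigma$. By dominated convergence, the right side of (17) is $o(1/\omega_1^2)$. Comparing with (14) proves the theorem. ∎

## References

Ali, A., Dobriban, E., and Tibshirani, R. J. (2020). The implicit regularization of stochastic gradient flow for least squares. *ICML*; and accompanying slides.

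Ali, A., Kolter, J. Z., and Tibshirani, R. J. (2019). A continuous-time view of early stopping for least squares regression. *AISTATS*.

Amir, I., Koren, T., and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.

Blanc, G., Gupta, N., Valiant, G., and Valiant, P. (2020). Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. *COLT*.

Dieuleveut, A., Durmus, A., and Bach, F. (2020). Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*.

Kale, S., Sekhari, A., and Sridharan, K. (2021). SGD: The role of implicit regularization, batch-size and multiple-epochs. arXiv:2107.05074.

Khasminskii, R. Z. (1968). On the averaging principle for Itô stochastic differential equations. *Kybernetika*.

Kleinberg, R., Li, Y., and Yuan, Y. (2018). An alternative view: When does SGD escape local minima? *ICML*.

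Marshall, A. W. and Olkin, I. (1990). Matrix versions of the Cauchy and Kantorovich inequalities. *Aequationes Mathematicae*.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*.

Pan, Y., Duan, F., Chapeau-Blondeau, F., and Abbott, D. (2018). Noise enhancement in robust estimation of location. *IEEE Transactions on Signal Processing*.

Paquette, C., Paquette, E., Adlam, B., and Pennington, J. (2022). Implicit regularization or implicit conditioning? Exact risk trajectories of SGD in high dimensions. arXiv:2206.07252.

Tukey, J. W. (1948). Approximate weights. *Annals of Mathematical Statistics*.

Wu, J., Bartlett, P. L., Kakade, S. M., Lee, J. D., and Yu, B. (2025). Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251.

Zames, G. and Shneydor, N. A. (1976). Dither in nonlinear systems. *IEEE Transactions on Automatic Control*.

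Zou, D., Wu, J., Braverman, V., Gu, Q., Foster, D. P., and Kakade, S. M. (2021). The benefits of implicit regularization from SGD in least squares problems. arXiv:2108.04552.

Zou, D., Wu, J., Braverman, V., Gu, Q., and Kakade, S. M. (2022). Risk bounds of multi-pass SGD for least squares in the interpolation regime. arXiv:2203.03159.
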